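# Doubly Robust Counterfactual Classification: Asymptotics from a Single Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the asymptotic normality theorem of Kim, Kennedy and Zubizarreta for constrained counterfactual classifiers. We expand the Lagrangian once, keeping the population multipliers fixed, and compare the estimator with one explicit feasible point. The optimization argument uses only compactness, Taylor's theorem and linear algebra. It needs no implicit function theorem, no optimality equations for the estimator, and no preliminary rate. The same expansion also gives the doubly robust rate of convergence. The published statements require some corrections, which we make explicit and support with counterexamples.

## 1 Introduction

A *counterfactual classifier* predicts the binary outcome that a subject would have under a specified treatment. Kim, Kennedy and Zubizarreta [9], henceforth KKZ, fit one by minimizing a doubly robust estimate of the cross-entropy risk under smooth inequality constraints. Their main result, Theorem 4.2, says that the fitted coefficients are $\sqrt n$-consistent and asymptotically normal, even when the nuisance functions are learned at slower rates.

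The difficulty lies in the constraints. The feasible set may be curved and nonconvex, and the target may lie on its boundary with a nonzero risk gradient. Our proof turns this gradient to advantage. Moving away from a binding constraint costs a first-order amount of risk, and that cost absorbs the errors made in replacing the feasible set by a tangent space. What remains is a quadratic function on a subspace.

### 1.1 Related Work

There are three established routes to results of this kind.

The first uses an auxiliary parametric program. KKZ obtain quadratic growth from [17] and a rate from [15]. They then reduce to a linearly perturbed program by Shapiro's expansion theorem [16], and differentiate its solution by the implicit function theorem and a stability theorem. The same plan is followed in [10].

The second, and the shortest we know, linearizes the Karush–Kuhn–Tucker (KKT) equations, in the tradition of [1, 6]. One applies the multiplier theorem at the estimator, proves that the estimated multipliers converge, deduces that the correct constraints are eventually active, and expands the resulting system. Kim's later work on counterfactual regression [8] also proceeds through joint consistency of the solution and its multipliers.

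The third compares objective values, and is the closest to ours. Comparing an estimator with the minimizer of an approximating quadratic is classical [13, Chapter VII]. For constrained problems, Lagrangian expansions and matching upper and lower estimates are developed in [2, 3, 14]. That general theory establishes a rate first, and obtains feasible comparison paths from regularity theorems for the constraint system. For convex problems, Brunel [4] also separates a quadratic tangential cost from a linear normal cost.

We borrow two further devices. Our comparison point is the second-order correction used in feasible sequential quadratic programming [12]. Our treatment of the nuisance functions is the usual cross-fitting calculation [5, 7]. Both are proved below.

### 1.2 Contribution

Our contribution is the proof; the underlying sensitivity formula is classical. We keep the constraint slack inside the remainder of the Lagrangian expansion (Lemma B.1). One comparison of objective values then linearizes the estimator (Lemma B.3).

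Relative to the KKT route, this removes the multiplier theorem, the convergence of multipliers and the identification of the active set. Relative to the other two routes, it removes the preliminary rate and all appeals to perturbation theory. The only probabilistic tools are Chebyshev's inequality, the central limit theorem and the uniform law of large numbers. Lemmas A.1, B.1 and B.3 contain the whole argument for the main theorem, including the case of nonconvex constraints.

## 2 Problem and Setup

We observe $n$ independent copies of $Z=(Y,A,X)\sim\mathbb P$, with binary outcome $Y$, binary treatment $A$ and covariates $X$. Fix a treatment level $a$ with potential outcome $Y^a$. Predictions use a basis $\boldsymbol b=\boldsymbol b(V)\in\mathbb R^k$, where $V\subseteq X$, and the score $\sigma(\beta^\top\boldsymbol b)$, where $\sigma(t)=1/(1+e^{-t})$. The target program is

$$
\text{minimize }\ \mathcal L(\beta)\quad\text{over}\quad \mathcal S=\{\beta\in\mathcal B: g_j(\beta)\le0,\ j=1,\dots,m\}. \tag{$\mathsf P$}
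$$

Here $\mathcal B$ is compact, the $g_j$ are $C^2$ near $\mathcal B$, and $\mathcal S$ is nonempty. We write $\mathsf s^*$ for the set of solutions.

**Classification risk.** The expected cross-entropy between $Y^a$ and the score is

$$
\mathcal L(\beta)=\mathbb E\{\log(1+e^{\beta^\top\boldsymbol b})-Y^a\beta^\top\boldsymbol b\}.
$$

We take $\mathbb E(\boldsymbol b\boldsymbol b^\top)$ to be finite and nonsingular. Then $\nabla^2\mathcal L(\beta)=\mathbb E\{\sigma'(\beta^\top\boldsymbol b)\boldsymbol b\boldsymbol b^\top\}$ is positive definite, as KKZ require.

**Identification.** Let $\pi(X)=\mathbb P(A=a\mid X)$, $\mu(X)=\mathbb E(Y\mid X,A=a)$ and $\eta=(\pi,\mu)$. We assume throughout:

- **(C1)** $Y=Y^a$ when $A=a$.
- **(C2)** $A$ and $Y^a$ are independent given $X$.
- **(C3)** $\pi(X)\ge\epsilon$ almost surely, for some $\epsilon>0$.

These give $\mathbb E(Y^a\mid X)=\mu(X)=\mathbb E\{\varphi(Z;\eta)\mid X\}$, where

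$$
\varphi(Z;\eta)=\frac{\mathbf 1(A=a)}{\pi(X)}\{Y-\mu(X)\}+\mu(X).
$$

Hence $\mathcal L(\beta)=\mathbb E\,\ell_\beta(Z;\eta)$, with

$$
\ell_\beta(Z;\eta)=\log(1+e^{\beta^\top\boldsymbol b})-\varphi(Z;\eta)\,\beta^\top\boldsymbol b. \tag{1}
$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{2,\mathbb P}$ for the $L_2(\mathbb P)$ norm. The sample mean is $\mathbb P_n$, and $\mathbb Ph$ integrates over a fresh observation with fitted functions held fixed.

## 3 Estimation Algorithm

The KKZ estimator partitions the sample, independently of the data, into a fixed number of folds $F_1,\dots,F_K$. Let $\widehat\eta_r=(\widehat\pi_r,\widehat\mu_r)$ be fitted on the observations outside $F_r$. Then $\widehat\beta$ is any measurable solution of

$$
\text{minimize }\ \widehat{\mathcal L}(\beta)=\frac1n\sum_{r=1}^K\sum_{i\in F_r}\ell_\beta(Z_i;\widehat\eta_r)\quad\text{over }\mathcal S. \tag{$\widehat{\mathsf P}$}
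$$

By (1), the nuisance estimates enter only through a term linear in $\beta$. In particular, $\widehat{\mathcal L}$ is convex in every sample.

## 4 Asymptotic Analysis

Let $\bar\eta=(\bar\pi,\bar\mu)$ denote any fixed pair of functions with values in $[\epsilon,1]\times[0,1]$. The main case is $\bar\eta=\eta$. To allow unbounded bases, we measure nuisance errors by

$$
R_n=\max_r\mathbb P\big\{\|\boldsymbol b\|\,|\widehat\pi_r-\pi|\,|\widehat\mu_r-\mu|\big\},\qquad
D_n(\bar\eta)=\max_r\Big\|\,\|\boldsymbol b\|\big(|\widehat\pi_r-\bar\pi|+|\widehat\mu_r-\bar\mu|\big)\Big\|_{2,\mathbb P}.
$$

The assumptions on the nuisance estimators are:

- **(A1)** $\widehat\pi_r\in[\epsilon,1]$ almost surely, for each $r$.
- **(A2)** $R_n=o_{\mathbb P}(1)$ and $D_n(\eta)=O_{\mathbb P}(1)$.
- **(A3)** $R_n=o_{\mathbb P}(n^{-1/2})$.

For a bounded basis, the Cauchy–Schwarz and triangle inequalities give

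$$
R_n\le C\max_r\|\widehat\pi_r-\pi\|_{2,\mathbb P}\|\widehat\mu_r-\mu\|_{2,\mathbb P},\qquad
D_n(\eta)\le C\max_r\big(\|\widehat\pi_r-\pi\|_{2,\mathbb P}+\|\widehat\mu_r-\mu\|_{2,\mathbb P}\big).
$$

Thus, when $\boldsymbol b$ is bounded and $\|\widehat\mu_r\|_{2,\mathbb P}=O_{\mathbb P}(1)$, conditions (A1)–(A3) follow from those of the same names in KKZ.

**Definition 4.1 (Active set and multipliers).** For $\beta^*\in\mathcal S$, let $J_0=\{j:g_j(\beta^*)=0\}$. Numbers $\gamma_j^*\ge0$, $j\in J_0$, are *multipliers* at $\beta^*$ if $\nabla\mathcal L(\beta^*)+\sum_{j\in J_0}\gamma_j^*\nabla g_j(\beta^*)=0$. Given multipliers, put

$$
H=\nabla^2\mathcal L(\beta^*)+\sum_{j\in J_0}\gamma_j^*\nabla^2g_j(\beta^*),\qquad
T=\{d:\nabla g_j(\beta^*)^\top d=0\text{ whenever }\gamma^*_j>0\}.
$$

We use two curvature conditions, each imposed at every $\beta^*\in\mathsf s^*$.

- **(B1)** If $\nabla g_j(\beta^*)^\top d=0$ for all $j\in J_0$, then $d^\top\nabla^2g_j(\beta^*)d\ge0$ for all $j\in J_0$.
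- **(B1′)** Either there are multipliers for which $H$ is positive definite on $T$, or $\mathcal S$ is convex near $\beta^*$.

Condition (B1) is that of KKZ, with a missing $d$ restored. They state their rate theorem under (B1), but that is not enough (Example 5.3). Their proof uses multipliers for which $H$ is positive definite on all of $\mathbb R^k$, which implies (B1′).

**Theorem 4.1 (Rate of Convergence).** *Under (A1), (A2) and (B1′),*

$$
\operatorname{dist}(\widehat\beta,\mathsf s^*)=O_{\mathbb P}(R_n+n^{-1/2}).
$$

*If (A3) also holds, this is $O_{\mathbb P}(n^{-1/2})$.*

**Corollary 4.1 (Optimal Value).** *Under (A1), (A2) and (B1′), the optimal values of $(\widehat{\mathsf P})$ and $(\mathsf P)$ differ by $O_{\mathbb P}(R_n+n^{-1/2})$.*

The main theorem does not depend on these two results. It uses the following conditions.

**Definition 4.2 (LICQ and SC).** Let $\mathsf B$ have columns $\nabla g_j(\beta^*)$, $j\in J_0$. The *linear independence constraint qualification* (LICQ) holds if $\mathsf B$ has full column rank. *Strict complementarity* (SC) holds if there are multipliers with $\gamma_j^*>0$ for all $j\in J_0$.

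- **(B2)** $(\mathsf P)$ has a unique solution $\beta^*$. All points near $\beta^*$ that satisfy the constraints $g_j\le 0$ lie in $\mathcal B$, as happens when $\beta^*$ is interior to $\mathcal B$.

**Theorem 4.2 (Asymptotic Distribution).** *Suppose (A1)–(A3), (B1) and (B2) hold, with LICQ and SC at $\beta^*$. Put $\Upsilon_n=\sqrt n\{\nabla\mathcal L(\beta^*)-\nabla\widehat{\mathcal L}(\beta^*)\}$. Then*

$$
\sqrt n(\widehat\beta-\beta^*)=M\Upsilon_n+o_{\mathbb P}(1),\qquad
M=\begin{bmatrix}I_k&0\end{bmatrix}\begin{bmatrix}H&\mathsf B\\ \mathsf B^\top&0\end{bmatrix}^{-1}\begin{bmatrix}I_k\\0\end{bmatrix}. \tag{2}
$$

*If $D_n(\bar\eta)=o_{\mathbb P}(1)$, then*

$$
\Upsilon_n\xrightarrow{d}N\Big(0,\operatorname{var}\big[\varphi(Z;\bar\eta)h_1+\{1-\varphi(Z;\bar\eta)\}h_0\big]\Big), \tag{3}
$$

*where $h_1=\{1-\sigma(\beta^{*\top}\boldsymbol b)\}\boldsymbol b$ and $h_0=-\sigma(\beta^{*\top}\boldsymbol b)\boldsymbol b$.*

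With $\bar\eta=\eta$, this is Theorem 4.2 of KKZ, subject to the following corrections.

1. **Misprints.** The scaling is $n^{1/2}$ rather than $n^{-1/2}$, and the matrix is the upper-left block of the inverse. The denominators $\log\sigma$ and $\log(1-\sigma)$ in their $h_1$ and $h_0$ should be $\sigma$ and $1-\sigma$.
2. **Nuisance limits.** KKZ require only one nuisance estimator to be consistent. That suffices for (2), but the variance depends on the limits of both.
3. **Tacit conditions.** The set $\mathcal B$ must not act as an unlisted constraint at $\beta^*$. The sizes of $\boldsymbol b$ and $\widehat\mu_r$ must also be controlled, which we do through $R_n$ and $D_n$.

## 5 Examples

These examples show why the corrections are needed; the proofs do not use them. In each, $V=X$, and $A$ and $Y=Y^a$ are fair coins, independent of each other and of $X$. Thus $\pi=\mu=1/2$ and $\operatorname{var}\varphi(Z;\eta)=1/2$.

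**Example 5.1 (Intercept only).** Take $\boldsymbol b=1$ and $\mathcal S=\mathcal B=[-1,1]$, so that $\beta^*=0$ and $M=4$. Let $\widehat\pi=1/2$ and $\widehat\mu=c$, which satisfy the nuisance assumptions of KKZ. With probability tending to one, $\sigma(\widehat\beta)=\mathbb P_n\varphi(Z;\widehat\eta)$. By the delta method, the asymptotic variance is $8+16(c-1/2)^2$.

At $c=1/2$ this equals $8$, whereas the printed $h_0,h_1$ give $2/(\log2)^2$. At $c=0$ it equals $12$, so the limit of $\widehat\mu$ matters. If $c=n$ is allowed, then $|\widehat\beta|=1$ with probability tending to one. Finally, if $c=1/2$ and $\mathcal B=[0,1]$, then $\widehat\beta\ge\beta^*$, which rules out the limit $N(0,8)$.

**Example 5.2 (Unbounded basis).** Take $\boldsymbol b=X\sim N(0,1)$ and $\mathcal S=\mathcal B=[-1,1]$, so again $\beta^*=0$ and $M=4$. For large $n$, choose $t_n\to\infty$ with $\mathbb E\{X\mathbf 1(X>t_n)\}=n^{-1/2}$. Set $\widehat\pi=\widehat\mu=\frac12+\frac14\mathbf 1(X>t_n)$.

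Both estimators are consistent, and the product of their unweighted errors is at most $n^{-1/2}/(16t_n)=o(n^{-1/2})$. However, the bias term in the proof of Lemma A.1 equals $n^{-1/2}/12$. By Lemma B.3, the limit law of $\sqrt n\,\widehat\beta$ has mean $1/3$.

**Example 5.3 (A slow rate under (B1)).** Let $X$ be uniform on $\{1,2\}$, let $\boldsymbol b=e_X$ be the corresponding coordinate vector, and use the true nuisance functions. Take $\mathcal B=[-2,2]^2$, $\beta^*=(1,0)^\top$, and the single constraint $g=G^3$, where

$$
G(\beta)=\mathcal L(\beta^*)-\mathcal L(\beta)+\|\beta-\beta^*\|^4.
$$

Then $\beta^*$ is the unique solution, and (B1) holds because $\nabla^2g(\beta^*)=0$. Since $\nabla G(\beta^*)$ is a nonzero multiple of $e_1$, the curve $G=0$ contains points $\beta_n=\beta^*+n^{-1/6}\{e_2+o(1)\}$.

The estimated risk is linear in finitely many sample means, so the derivative error $\delta$ defined in (4) below is $O_{\mathbb P}(n^{-1/2})$. Therefore

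$$
-\delta\|\widehat\beta-\beta^*\|\le\widehat{\mathcal L}(\widehat\beta)-\widehat{\mathcal L}(\beta^*)\le\widehat{\mathcal L}(\beta_n)-\widehat{\mathcal L}(\beta^*)=n^{-2/3}\{1-e_2^\top\Upsilon_n+o_{\mathbb P}(1)\}.
$$

As $e_2^\top\Upsilon_n\xrightarrow{d}N(0,1/4)$, the right side is below $-n^{-2/3}$ with probability bounded away from zero. Hence $\|\widehat\beta-\beta^*\|$ is not $o_{\mathbb P}(n^{-1/6})$, although $R_n=0$.

## 6 Discussion

The proof of Theorem 4.2 uses optimality of $\widehat\beta$ twice: once for consistency and once for the comparison (7). It therefore also covers any feasible point whose estimated risk is within $\tau_n=o_{\mathbb P}(n^{-1})$ of the minimum. The left side of (7) becomes $\tau_n$, which adds $O(\sqrt{\tau_n})$ to the conclusion of Lemma B.3. Such a point need not satisfy the KKT equations or have any active constraint.

Lemmas B.1 and B.3 make no use of the logistic form. They apply to any smooth risk whose first two derivatives are estimated uniformly consistently. Like KKZ, we have treated a fixed dimension and known constraints. Estimated linear constraints are studied in [8, 10].

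# APPENDIX

## A Additional Technical Results

Fix a closed ball $U$ containing $\mathcal B$ in its interior, and put

$$
\delta=\sup_U\big(\|\nabla\widehat{\mathcal L}-\nabla\mathcal L\|+\|\nabla^2\widehat{\mathcal L}-\nabla^2\mathcal L\|\big). \tag{4}
$$

We use the uniform law of large numbers in the following form [11, Lemma 2.4]. If $h_\beta(Z)$ is measurable in $Z$, continuous in $\beta\in U$, and dominated by an integrable function of $Z$, then $\sup_U\|(\mathbb P_n-\mathbb P)h_\beta\|=o_{\mathbb P}(1)$.

**Lemma A.1.** *Under (A1), for each $\bar\eta$ there is a random vector $\rho_n=O_{\mathbb P}\{R_n+n^{-1/2}D_n(\bar\eta)\}$ such that, for all $\beta$,*

$$
\widehat{\mathcal L}(\beta)-\mathcal L(\beta)=(\mathbb P_n-\mathbb P)\ell_\beta(Z;\bar\eta)-\beta^\top\rho_n.
$$

*If (A2) also holds, then $\delta=o_{\mathbb P}(1)$, and both $\widehat{\mathcal L}-\mathcal L$ and its gradient are $O_{\mathbb P}(R_n+n^{-1/2})$ at each fixed $\beta$.*

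*Proof.* Write $\widehat\varphi_r$, $\bar\varphi$ and $\varphi$ for the function $\varphi$ evaluated at $\widehat\eta_r$, $\bar\eta$ and $\eta$. Let $W_r=(\widehat\varphi_r-\bar\varphi)\boldsymbol b$. By (1), the identity holds with

$$
\rho_n=\sum_r\frac1n\sum_{i\in F_r}\{W_r(Z_i)-\mathbb PW_r\}+\sum_r\frac{|F_r|}{n}\,\mathbb P\{(\widehat\varphi_r-\varphi)\boldsymbol b\}.
$$

Direct subtraction gives

$$
\widehat\varphi_r-\bar\varphi=\Big\{1-\frac{\mathbf 1(A=a)}{\widehat\pi_r}\Big\}(\widehat\mu_r-\bar\mu)+\mathbf 1(A=a)(Y-\bar\mu)\Big(\frac1{\widehat\pi_r}-\frac1{\bar\pi}\Big).
$$

Thus $\mathbb P\|W_r\|^2\le\epsilon^{-4}D_n(\bar\eta)^2$. Given the partition and the data outside $F_r$, the summands indexed by $i\in F_r$ are independent and centered. By Chebyshev's inequality, the first term of $\rho_n$ is $O_{\mathbb P}\{n^{-1/2}D_n(\bar\eta)\}$.

The same display with $\bar\eta=\eta$ shows that $\widehat\varphi_r-\varphi$ has conditional mean $(\widehat\pi_r-\pi)(\widehat\mu_r-\mu)/\widehat\pi_r$ given $X$. So the second term of $\rho_n$, the bias, has norm at most $R_n/\epsilon$.

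For the last assertions take $\bar\eta=\eta$. The derivatives $\nabla\ell_\beta=\{\sigma(\beta^\top\boldsymbol b)-\varphi\}\boldsymbol b$ and $\nabla^2\ell_\beta=\sigma'(\beta^\top\boldsymbol b)\boldsymbol b\boldsymbol b^\top$ are dominated by $C\|\boldsymbol b\|$ and $\|\boldsymbol b\|^2$. We may therefore differentiate under $\mathbb P$. The uniform law gives $\delta=o_{\mathbb P}(1)$, and Chebyshev's inequality gives the pointwise rates. ∎

## B Proofs

The lemmas in this section are deterministic. Let $f$ and $\widehat f$ be any $C^2$ functions on $U$, taking the roles of $\mathcal L$ and $\widehat{\mathcal L}$ in all earlier definitions. Let $\widehat x$ minimize $\widehat f$ over $\mathcal S$. The function $f$ and the constraints are fixed, and all $O$ and $o$ bounds are uniform in $\widehat f$ and $\widehat x$.

For $x^*\in\mathsf s^*$, optimality of $\widehat x$ gives

$$
f(\widehat x)-f(x^*)\le(f-\widehat f)(\widehat x)-(f-\widehat f)(x^*)\le\delta\operatorname{diam}U.
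$$

By compactness, $\operatorname{dist}(\widehat x,\mathsf s^*)\to0$ as $\delta\to0$.

Put $\xi=\nabla\widehat f(x^*)-\nabla f(x^*)$. Given multipliers $\gamma^*$ at $x^*$, let $\Pi$ be the orthogonal projection onto $T$, and define

$$
q(d)=\xi^\top d+\tfrac12d^\top Hd,\qquad s(d)=-\sum_{j\in J_0}\gamma_j^*g_j(x^*+d).
$$

When $x^*+d$ is feasible, the *slack* $s(d)$ equals $\sum_j\gamma_j^*|g_j(x^*+d)|\ge0$.

**Lemma B.1.** *As $\delta+\|d\|\to0$ with $x^*+d\in\mathcal S$,*

$$
\|d-\Pi d\|=O\big(s(d)+\|d\|^2\big), \tag{5}
$$

$$
\widehat f(x^*+d)-\widehat f(x^*)=q(\Pi d)+s(d)+o\big(s(d)+\|d\|^2\big). \tag{6}
$$

*Proof.* If $\gamma_j^*>0$, then

$$
\nabla g_j(x^*)^\top(d-\Pi d)=\nabla g_j(x^*)^\top d=g_j(x^*+d)+O(\|d\|^2)=O\big(s(d)+\|d\|^2\big).
$$

These linear forms have common kernel $T$, so the sum of their absolute values is a norm on $T^\perp$. This proves (5).

The function $\widehat f+\sum_j\gamma_j^*g_j$ has gradient $\xi$ at $x^*$, and Hessian $H+o(1)$ on the segment from $x^*$ to $x^*+d$. By Taylor's theorem,

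$$
\widehat f(x^*+d)-s(d)-\widehat f(x^*)=q(d)+o(\|d\|^2).
$$

Finally, $|q(d)-q(\Pi d)|\le(\delta+\|H\|\|d\|)\,\|d-\Pi d\|$, so (5) gives (6). ∎

### B.1 Proof of Theorem 4.1

For the rate, we compare $\widehat x$ with $x^*$ itself.

**Lemma B.2.** *Assume (B1′), and that $\nabla^2f$ is positive definite on $\mathsf s^*$. Then $\mathsf s^*$ is finite. If $x^*\in\mathsf s^*$ is nearest to $\widehat x$, then as $\delta\to0$,*

$$
\|\widehat x-x^*\|=O(\|\xi\|),\qquad \widehat f(\widehat x)-\widehat f(x^*)=O(\|\xi\|^2).
$$

*Proof.* Fix any $x^*\in\mathsf s^*$. We claim that, for some $c>0$,

$$
\widehat f(x^*+d)-\widehat f(x^*)\ge c\|d\|^2-\|\xi\|\|d\|
$$

whenever $x^*+d\in\mathcal S$ and $\delta+\|d\|$ is small.

In the first case of (B1′), $q(\Pi d)\ge2c\|\Pi d\|^2-\|\xi\|\|d\|$ for some $c>0$. By (5), $\|\Pi d\|^2=\|d\|^2-o(s(d)+\|d\|^2)$. The claim then follows from (6), since $s(d)\ge0$. In the second case, local convexity gives $\nabla f(x^*)^\top d\ge0$, and the claim follows from Taylor's theorem for $\widehat f$.

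Taking $\widehat f=f$ shows that every point of the compact set $\mathsf s^*$ is isolated, so $\mathsf s^*$ is finite. For small $\delta$ we may therefore apply the claim at the nearest $x^*$, with $d=\widehat x-x^*$. Its left side is then nonpositive, which gives both bounds. ∎

Theorem 4.1 and Corollary 4.1 follow by applying Lemma A.1 at the finitely many points of $\mathsf s^*$.

### B.2 Proof of Theorem 4.2

For the distribution, we compare $\widehat x$ with the minimizer of $q$ on $T$, corrected to be feasible.

**Lemma B.3.** *Assume (B2), LICQ and SC, and that $H$ is positive definite on $T=\ker\mathsf B^\top$. Then the inverse in (2) exists, and as $\delta\to0$,*

$$
\widehat x-x^*=-M\xi+o(\|\xi\|).
$$

*Proof.* If $Hv+\mathsf B\lambda=0$ and $\mathsf B^\top v=0$, then $v^\top Hv=0$. So $v=0$, and $\lambda=0$ by LICQ. Hence the inverse exists.

The vector $u=-M\xi$ satisfies $u\in T$ and $Hu+\xi\in T^\perp$. Thus, for a constant $\kappa>0$,

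$$
q(t)-q(u)=\tfrac12(t-u)^\top H(t-u)\ge\kappa\|t-u\|^2\qquad\text{for all }t\in T.
$$

*The feasible point.* By LICQ, there is a unique $w\in T^\perp$ solving the linear equations

$$
\nabla g_j(x^*)^\top w=-g_j(x^*+u)-\|u\|^{5/2},\qquad j\in J_0.
$$

(If $J_0$ is empty, $w=0$.) Since $u\in T$, the right sides are $O(\|u\|^2)$, and hence so is $w$. For $j\in J_0$ it follows that

$$
g_j(x^*+u+w)=g_j(x^*+u)+\nabla g_j(x^*)^\top w+O(\|u\|\|w\|)=-\|u\|^{5/2}+O(\|u\|^3).
$$

The other constraints stay inactive near $x^*$. So for small $\delta$, (B2) gives $x^*+u+w\in\mathcal S$. Moreover, $\Pi(u+w)=u$ and $s(u+w)=o(\|u\|^2)$.

*The comparison.* Let $d=\widehat x-x^*$, which tends to zero with $\delta$. Apply (6) at $d$ and at $u+w$, and subtract. For small $\delta$,

$$
0\ \ge\ \widehat f(\widehat x)-\widehat f(x^*+u+w)\ \ge\ \kappa\|\Pi d-u\|^2+\tfrac12s(d)-o\big(\|d\|^2+\|u\|^2\big). \tag{7}
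$$

Both $\|\Pi d-u\|^2$ and $s(d)$ are nonnegative, so both are $o(\|d\|^2+\|u\|^2)$. Together with (5), this gives

$$
\|d-u\|\le\|d-\Pi d\|+\|\Pi d-u\|=o(\|d\|+\|u\|).
$$

Since $\|d\|\le\|d-u\|+\|u\|$, we conclude that $\|d-u\|=o(\|u\|)=o(\|\xi\|)$. ∎

To finish, take $f=\mathcal L$ and $\widehat f=\widehat{\mathcal L}$. Since $\nabla^2\mathcal L$ is positive definite, (B1) and SC make $H$ positive definite on $T$. Lemma A.1 and (A3) give $\delta=o_{\mathbb P}(1)$ and $\Upsilon_n=-\sqrt n\,\xi=O_{\mathbb P}(1)$. Lemma B.3 therefore yields (2).

If $D_n(\bar\eta)=o_{\mathbb P}(1)$, differentiating the identity in Lemma A.1 gives

$$
\Upsilon_n=\sqrt n\,(\mathbb P_n-\mathbb P)\big[\{\bar\varphi-\sigma(\beta^{*\top}\boldsymbol b)\}\boldsymbol b\big]+o_{\mathbb P}(1).
$$

The function in brackets is square integrable and equals $\bar\varphi h_1+(1-\bar\varphi)h_0$. The central limit theorem gives (3). ∎
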